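# Pattern Selection with Relational Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks become more expressive when they pass messages along the matches of chosen patterns, as deep homomorphism networks do. No general criterion is known for deciding whether one more pattern increases their power. We give such a criterion for networks in which every node of a match receives a message. It applies to all finite sets of patterns, over graphs or relations of any arity, with or without conditioning on query nodes. A pattern $Q$ is redundant exactly when its vector of blocks is a rational linear combination of the block vectors of the homomorphisms from the existing patterns into $Q$. The proof treats matches as ordered hyperedges and analyses the hypergraph Weisfeiler-Leman test, by a maximum-entropy argument in one direction and an exact construction in the other. Redundancy is NP-complete without conditioning and PSPACE-complete with two conditioned nodes. We also determine the homomorphism distinguishing closure of every graph class generated from finitely many graphs by gluing at vertices.

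## 1 Introduction

Message passing neural networks are bounded by the Weisfeiler-Leman test (Morris et al., 2019; Xu et al., 2019), so they cannot count triangles. A common remedy is to supply a finite set $\mathcal F$ of *patterns*. Their homomorphism counts can serve as input features (Barceló et al., 2021; Jin et al., 2024). Deep homomorphism networks (DHNs) go further and pass messages along the matches themselves (Maehara & NT, 2024), which also makes them suitable for relational databases (Schönherr et al., 2026).

Each pattern has a computational cost. We therefore study *pattern selection*: given $\mathcal F$ and a candidate $Q$, can networks with $\mathcal F\cup\{Q\}$ distinguish two inputs that networks with $\mathcal F$ cannot?

**Motivation.** Barceló et al. (2021) raised this question for input features, proved partial results, and left a complete characterization open. We answer it for message passing along patterns. In that setting, Maehara & NT (2024) show that networks see exactly the homomorphism counts of graphs glued together from $\mathcal F$. This does not decide pattern selection, because those counts can determine other counts.

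For instance, let $D$ consist of two triangles joined by a bridge. A triangle cannot be glued together from edges and copies of $D$. Yet we show that $\{K_2,D\}$ and $\{K_2,K_3\}$ have the same power. In contrast, no finite set of other biconnected patterns can replace the triangle.

**Approach.** Huang et al. (2025a) show that message passing over ordered hyperedges, possibly conditioned on query nodes, is characterized by a hypergraph Weisfeiler-Leman test. We apply their test to the hypergraph of pattern matches. Since the test records every position of a hyperedge, the matches with given stable colors cover each color class evenly at every position. This observation lets us answer two questions:

1. *Which counts does a set of patterns determine?* Even coverage makes the uniform distribution on matches a maximum-entropy distribution with uniform marginals. Such distributions factor over blocks, so linear relations between blocks become identities between counts.
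2. *Does it determine anything else?* We construct inputs in which the counts of different blocks vary independently, with exact control. This rules out every other redundancy.

**Contributions.**

- We characterize the redundant patterns for every finite $\mathcal F$, every relational vocabulary, and any number of conditioned nodes (Theorem 5.2).
- We deduce that distinct finite sets of biconnected graphs always differ in power, and we determine the homomorphism distinguishing closure of the class glued from any finite set of graphs (Section 5.3).
- We show that redundancy is decidable in polynomial space, is NP-complete without conditioning, and is PSPACE-complete with at least two conditioned nodes (Theorem 5.7).

## 2 Related work

**Patterns in graph neural networks.** For input features, Barceló et al. (2021) show that a join of existing patterns is redundant, and they give a treewidth condition under which a pattern adds power. Maehara & NT (2024) characterize DHNs by glued patterns, and Schönherr et al. (2026) study their logical expressiveness. Zhang et al. (2024) propose to measure an architecture by the set of all graphs whose homomorphism counts it determines. Our theorem computes this set for message passing along arbitrary patterns.

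Huang et al. (2025b) also turn motif matches into hyperedges. Their hypergraph has relation types as nodes and records only whether a match exists.

**Homomorphism indistinguishability.** The Weisfeiler-Leman test corresponds to counting trees (Dvořák, 2010; Dell et al., 2018), also over relational structures (Butti & Dalmau, 2021). Roberson (2022) introduced the *homomorphism distinguishing closure* of a class, which consists of all graphs whose counts the class determines. Neuen & Seppelt (2026) prove that several classes defined by vertex gluings equal their closures, including the graphs whose blocks have at most a given size. We treat arbitrary finite generating sets, for which the closure can be strictly larger than the class.

The closest criterion is due to Kwiecień et al. (2022); see also Seppelt (2023). They decide whether finitely many homomorphism counts determine another by a span condition on *connected components*. We borrow their idea of scaling counts by powers of a rational number along an orthogonal vector. Message passing determines infinitely many counts, so we must control blocks at every node and prove a different converse.

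**Techniques.** We use the linear independence of homomorphism counts (Lovász, 1967; Erdős et al., 1979). Conditionally independent gluing of random homomorphisms appears in Kopparty & Rossman (2011) and Szegedy (2014). Our use of a unique entropy maximizer is in the spirit of matrix scaling (Sinkhorn, 1964).

## 3 Patterns over relational hypergraphs

**Relational hypergraphs.** Fix $k\ge0$ and a finite set of relation types, each of arity at least one. A *hypergraph* $G$ has a finite node set $V(G)$ and a set of facts $r(v_1,\dots,v_m)$. Node labels are unary facts.

Every hypergraph contains $k$ distinct *anchors* $u_1,\dots,u_k$, which represent the conditioned nodes of a query. The other nodes are *free*, and $|G|$ is their number. A fact is *small* if it mentions at most one distinct free node, and *large* otherwise.

A binary relation may be declared undirected, in which case it is symmetric in all hypergraphs under consideration. A *graph* has $k=0$, one undirected relation, and no loops.

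**Homomorphisms and patterns.** A *homomorphism* maps facts to facts and fixes the anchors. It may send free nodes to anchors. We write $\hom(P,G)$ for the number of homomorphisms $P\to G$. A *pattern* is a hypergraph with at least one free node. It need not be connected.

**Blocks.** The *Gaifman graph* of a hypergraph has the free nodes as vertices, with two distinct nodes adjacent when they share a fact. Connectivity always refers to this graph. A graph is *biconnected* if it is a single edge or is 2-connected. A *block* is a maximal biconnected subgraph, so isolated vertices lie in no block. The free nodes of a large fact lie together in exactly one block.

**Initial colors.** The initial color of a free node $v$ is the set of small facts containing $v$, with $v$ replaced by a placeholder. The initial color of $u_i$ consists of $i$ and the set of facts without free nodes. Thus a node initially knows its labels, its loops, and the facts it shares only with anchors. On graphs, this coloring is constant.

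## 4 Message passing along patterns

Let $\mathcal F$ be a finite set of patterns. The *lift* of $G$ has node set $V(G)$, the initial colors of $G$, and one relation type for each $P\in\mathcal F$. If $x_1,\dots,x_p$ are the free nodes of $P$, the lift contains the hyperedge
$$P(\psi(x_1),\dots,\psi(x_p))$$
for every homomorphism $\psi:P\to G$. An *$\mathcal F$-network* is a hypergraph message passing network in the sense of Huang et al. (2025a), run on the lift and followed by a global readout.

A DHN layer sums products of node-wise features over the matches of a rooted pattern. A DHN that uses each pattern with every choice of root is therefore an $\mathcal F$-network. For cycles and cliques, all choices of root coincide.

### 4.1 A Weisfeiler-Leman test for $\mathcal F$-networks

The test $\mathsf{hrwl}_1$ of Huang et al. (2025a) repeatedly refines the node colors. The new color of $v$ encodes its old color and a multiset with one entry for each occurrence of $v$ in a hyperedge. The entry records the relation type, the position of $v$, and the colors at the other positions.

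We write $G\equiv_{\mathcal F}G'$ if the two lifts have the same multiset of colors in every round. Huang et al. (2025a, Theorems 4.1 and 5.1) prove that the test refines the features of every such network, and that on any fixed input some network matches it for any given number of rounds. Hence $\equiv_{\mathcal F}$ is indistinguishability by $\mathcal F$-networks. DHNs with all roots attain the same bound, by using indicators of colors as node-wise features.

Given a coloring of $G$ and an assignment $\tau$ of colors to the free nodes of $P$, let $\mathrm{Hom}_\tau(P,G)$ be the set of homomorphisms sending each free node $x$ to a node of color $\tau(x)$. This set is *balanced* if, for each $x$, all nodes of color $\tau(x)$ occur equally often as the image of $x$.

**Proposition 4.1.** *We have $G\equiv_{\mathcal F}G'$ if and only if some coloring of $V(G)\sqcup V(G')$ refines the initial coloring and satisfies:*

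1. *Every color $a$ has the same number $n_a$ of nodes in $G$ and in $G'$.*
2. *For all $P\in\mathcal F$ and all $\tau$, the sets $\mathrm{Hom}_\tau(P,G)$ and $\mathrm{Hom}_\tau(P,G')$ are balanced and have equal size.*

We call such a coloring an *$\mathcal F$-certificate*. The proof is in Appendix A.

## 5 Redundant patterns

A pattern $Q$ is *redundant for $\mathcal F$* if $G\equiv_{\mathcal F}G'$ implies $G\equiv_{\mathcal F\cup\{Q\}}G'$ for all $G,G'$.

### 5.1 Block vectors

A *$Q$-typed hypergraph* is a hypergraph with only large facts, together with a homomorphism to $Q$ that sends free nodes to free nodes. The image of a node is its *type*, and isomorphisms must preserve types. Each block, taken with its facts and the anchors, is again $Q$-typed.

A homomorphism $\varphi:P\to Q$ defines a $Q$-typed hypergraph $P^\varphi$. Replace each node that $\varphi$ sends to an anchor by that anchor, then delete all small facts, and use $\varphi$ as the type map. The *block vector* of $\varphi$ is
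$$\beta(P,\varphi)=\sum_{B\text{ block of }P^\varphi}[B],$$
where $[B]$ is the unit vector indexed by the isomorphism class of $B$. For graphs, it lists the blocks of $P$ together with the way each one maps into $Q$.

**Example 5.1.** Let $D$ be two triangles joined by a bridge $e$. Let $\varphi:D\to K_3$ be any homomorphism. It maps both triangles bijectively, so
$$\beta(K_3,\mathrm{id})=\tfrac12\beta(D,\varphi)-\tfrac12\beta(K_2,\varphi|_e). \qquad\diamond$$

### 5.2 A characterization of redundancy

**Theorem 5.2.** *For every finite set $\mathcal F$ of patterns and every pattern $Q$, the following are equivalent:*

1. *$Q$ is redundant for $\mathcal F$.*
2. *$G\equiv_{\mathcal F}G'$ implies $\hom(Q,G)=\hom(Q,G')$ for all $G,G'$.*
3. *$\beta(Q,\mathrm{id})\in\operatorname{span}_{\mathbb Q}\{\beta(P,\varphi): P\in\mathcal F,\ \varphi:P\to Q\text{ a homomorphism}\}$.*

*When they hold, every $\mathcal F$-certificate is an $(\mathcal F\cup\{Q\})$-certificate. If all patterns are graphs, the equivalence also holds with $G,G'$ restricted to graphs.*

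Intuitively, a network can add, subtract and divide collections of blocks, even when they are attached at different nodes. It may use a pattern in this calculation only if the pattern maps into $Q$, since other patterns may have no matches where $Q$ occurs. The theorem says that these operations account for all redundancy.

It also compares arbitrary finite sets: $\equiv_{\mathcal F}$ refines $\equiv_{\mathcal F'}$ exactly when every $Q\in\mathcal F'$ satisfies item (3). The proof is in Appendix B, with the main construction in Appendix C.

**Example 5.3.** By Example 5.1, the triangle is redundant for $\{K_2,D\}$. Now let $P$ be a triangle and a 4-cycle sharing a vertex. The triangle is redundant for $\{K_2,C_4,P\}$, because $C_4$ maps into $K_3$ and its block can be subtracted. However, $C_4$ is not redundant for $\{K_2,K_3,P\}$, because neither $K_3$ nor $P$ maps into $C_4$. $\diamond$

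### 5.3 Consequences for graphs

The following corollaries are proved in Appendix D.

**Corollary 5.4.** *Let $\mathcal F$ be a finite set of biconnected graphs. A graph $Q$ is redundant for $\mathcal F$ if and only if each block of $Q$ is isomorphic to a member of $\mathcal F$.*

Finite sets of biconnected patterns are thus ordered in power exactly by inclusion.

Let $\langle\mathcal F\rangle$ be the smallest class containing $K_1$ and $\mathcal F$ that is closed under disjoint union and under gluing two graphs at one vertex. Its homomorphism distinguishing closure consists of the graphs $Q$ such that any two graphs with equal counts from all of $\langle\mathcal F\rangle$ also have equal counts from $Q$.

**Corollary 5.5.** *For every finite set $\mathcal F$ of graphs, the closure of $\langle\mathcal F\rangle$ consists exactly of the graphs satisfying item (3) of Theorem 5.2. If all members of $\mathcal F$ are biconnected, then $\langle\mathcal F\rangle$ equals its closure.*

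One direction of the theorem also applies to weaker architectures.

**Corollary 5.6.** *Consider message passing with rooted homomorphism counts as input features, or DHNs with arbitrary choices of roots. Let $\mathcal F$ consist of $K_2$ and the underlying unrooted patterns. If $Q$ fails item (3), then adding $Q$ with any root strictly increases distinguishing power. This holds in particular if some block of $Q$ is not isomorphic to a block of any member of $\mathcal F$ that maps into $Q$.*

### 5.4 Complexity of pattern selection

The input consists of the vocabulary, $\mathcal F$, and $Q$.

**Theorem 5.7.** *Deciding whether $Q$ is redundant for $\mathcal F$ is:*

1. *in PSPACE;*
2. *NP-complete for $k=0$, with hardness already for graphs;*
3. *PSPACE-complete for every fixed $k\ge2$.*

Without anchors, polynomially many homomorphisms always suffice to witness item (3). With anchors, the blocks of $P^\varphi$ depend on $\varphi$, and a single pattern can encode the transitions of a machine (Appendix E).

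## 6 Summary, discussions, and limitations

For message passing along patterns, we reduced pattern selection to a finite span condition on blocks. The same condition describes all homomorphism counts that these networks determine.

The full characterization requires that every position of a match receives messages. For input features alone, or for asymmetric patterns used with a single root, we prove only the sufficient condition in Corollary 5.6. Our results concern distinguishing power at unrestricted depth and width, so a redundant pattern may still help a small network. For exactly one anchor, we do not determine the precise complexity.

## A Proof of Proposition 4.1

Suppose $G\equiv_{\mathcal F}G'$, and take the stable coloring of the disjoint union of the lifts. Item (1) holds by assumption. By stability, the number of members of $\mathrm{Hom}_\tau(P,\cdot)$ sending $x$ to $v$ is the same for all nodes $v$ of color $\tau(x)$, in either hypergraph. Both sets are therefore balanced, and each has size $n_{\tau(x)}$ times this number.

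Conversely, take a certificate $c$. We show by induction that the color in each round is a function of $c$, with the same function for both hypergraphs. This holds initially. A node of color $\tau(x)$ occurs at position $x$ in exactly $|\mathrm{Hom}_\tau(P,G)|/n_{\tau(x)}$ hyperedges with relation type $P$ and colors $\tau$. So the multiset it receives depends only on its $c$-color, which completes the induction. Item (1) now gives equal color multisets in every round. $\square$

## B Proof of Theorem 5.2

Item (1) implies item (2), by applying Proposition 4.1 to $\mathcal F\cup\{Q\}$ and summing over $\tau$. We prove that (3) implies (1) and that (2) implies (3).

### B.1 Removing anchors and small facts

Let $X$ be a colored hypergraph in which each anchor has a color of its own. Let $\tau$ assign colors of $X$ to the free nodes of $Q$, and extend it by giving each anchor its color in $X$. Call $\tau$ *admissible* if every map $V(Q)\to V(X)$ respecting $\tau$ preserves the small facts of $Q$.

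For a $Q$-typed hypergraph $J$ with type map $\theta$, write
$$\Omega_X(J)=\mathrm{Hom}_{\tau\circ\theta}(J,X).$$
If $\tau$ is admissible and $\varphi:P\to Q$ is a homomorphism, restriction gives a bijection
$$\mathrm{Hom}_{\tau\circ\varphi}(P,X)\ \cong\ \Omega_X(P^\varphi). \tag{B1}$$
Indeed, the images of the nodes that $\varphi$ sends to anchors are forced. Each deleted fact has at most one free node and is mapped by $\varphi$ to a small fact of $Q$, so admissibility guarantees that it is preserved.

### B.2 Maximum entropy factors over blocks

Fix $X$ and $\tau$, and let $n_a$ be the number of nodes of color $a$. Call $J$ *feasible* if some probability distribution on $\Omega_X(J)$ makes the image of each free node uniform on its color class. These distributions form a compact convex set, and entropy is strictly concave. A feasible $J$ therefore has a unique such distribution $p_J$ of maximum entropy. Put
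$$\delta_J(\chi)=p_J(\chi)\prod_{x\text{ free in }J}n_{\tau(\theta(x))}\qquad(\chi\in\Omega_X(J)).$$

**Lemma B.1.** *$J$ is feasible if and only if all its blocks are feasible. In that case, for every $\chi\in\Omega_X(J)$,*
$$\delta_J(\chi)=\prod_{B\text{ block of }J}\delta_B(\chi|_B).$$

*Proof.* We use induction on $|J|$. If $|J|\le1$, there are no facts and $\delta_J=1$. If the Gaifman graph is biconnected, there is nothing to prove.

Otherwise $J=J_1\cup J_2$, where both parts have fewer free nodes and they share a set $S$ of at most one free node. Every fact and every block belongs to exactly one part. A member of $\Omega_X(J)$ is a pair of members of $\Omega_X(J_1)$ and $\Omega_X(J_2)$ that agree on $S$.

A distribution with uniform node marginals on $J$ restricts to such distributions on both parts. Conversely, two such distributions agree on $S$, so they can be coupled independently given the image of $S$. This proves the feasibility statement.

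Let $n$ be the size of the color class of the shared node, or $1$ if $S$ is empty. For a random $\chi$ with uniform node marginals, submodularity of entropy gives
$$H(\chi)\le H(\chi|_{J_1})+H(\chi|_{J_2})-\log n\le H(p_{J_1})+H(p_{J_2})-\log n.$$
The conditionally independent coupling of $p_{J_1}$ and $p_{J_2}$ attains equality. By uniqueness,
$$p_J(\chi)=n\,p_{J_1}(\chi|_{J_1})\,p_{J_2}(\chi|_{J_2}).$$
Thus $\delta_J=\delta_{J_1}\delta_{J_2}$, and the induction hypothesis applies. $\square$

### B.3 Item (3) implies item (1)

Suppose
$$\beta(Q,\mathrm{id})=\sum_i\gamma_i\,\beta(P_i,\varphi_i),\qquad P_i\in\mathcal F. \tag{B2}$$
Write $J=Q^{\mathrm{id}}$ and $J_i=P_i^{\varphi_i}$. Take an $\mathcal F$-certificate for $G,G'$. We show that $\mathrm{Hom}_\tau(Q,G)$ and $\mathrm{Hom}_\tau(Q,G')$ are balanced and have equal size, for every $\tau$.

This is clear if both are empty, so assume by symmetry that there is some $\psi_0\in\mathrm{Hom}_\tau(Q,G)$. The certificate refines the initial coloring, which records all small facts. Hence $\tau$ is admissible in both $G$ and $G'$. Let $X$ be either of them.

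The set $\mathrm{Hom}_{\tau\circ\varphi_i}(P_i,G)$ contains $\psi_0\circ\varphi_i$. By the certificate and (B1), the set $\Omega_X(J_i)$ is nonempty and balanced, and its size does not depend on $X$. Its uniform distribution has uniform node marginals, and it has maximum entropy among all distributions on this set. Therefore $J_i$ is feasible, and $\delta_{J_i}$ is a constant $d_i>0$ that does not depend on $X$.

By (B2), every block of $J$ is isomorphic to a block of some $J_i$. Lemma B.1 shows that $J$ is feasible in $X$. In particular, $\mathrm{Hom}_\tau(Q,X)=\Omega_X(J)$ is nonempty.

Fix any $\psi\in\mathrm{Hom}_\tau(Q,X)$. For a block $B$ of some $J_i$, with type map $\theta_B$, we have $\psi\circ\theta_B\in\Omega_X(B)$. Lemma B.1 gives
$$d_i=\prod_{B\text{ block of }J_i}\delta_B(\psi\circ\theta_B),$$
so every factor is positive. Define $\ell([B])=\log\delta_B(\psi\circ\theta_B)$. This depends only on the isomorphism class of $B$, because the entropy maximizer is unique. Extending $\ell$ linearly and applying it to (B2), we obtain
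$$\log\delta_J(\psi)=\ell(\beta(Q,\mathrm{id}))=\sum_i\gamma_i\log d_i.$$

The right side depends on neither $\psi$ nor $X$. Thus $p_J$ is the uniform distribution on all of $\mathrm{Hom}_\tau(Q,X)$. Since its node marginals are uniform, this set is balanced. Its size is
$$|\mathrm{Hom}_\tau(Q,X)|=\prod_{x\text{ free in }Q}n_{\tau(x)}\ \prod_i d_i^{-\gamma_i},$$
which is the same for $G$ and $G'$. The coloring is therefore an $(\mathcal F\cup\{Q\})$-certificate.

### B.4 Item (2) implies item (3)

Let $s\ge2$ bound the number of free nodes of every pattern in $\mathcal F\cup\{Q\}$. Let $\mathcal B$ be the finite set of isomorphism classes of $Q$-typed hypergraphs with at most $s$ free nodes and biconnected Gaifman graph. Appendix C proves the following lemma.

**Lemma B.2.** *For every $z\in\mathbb Z^{\mathcal B}$ there are a rational $\lambda>1$, positive integers $N$ and $h(B)$ for $B\in\mathcal B$, and hypergraphs $G_{-1},G_0,G_1$ with the following properties.*

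1. *Each $G_j$ has a homomorphism to $Q$, called its type map, that sends free nodes to free nodes. Every free node of $Q$ is the type of exactly $N$ nodes, and every node has the initial color of its type.*
2. *For every $B\in\mathcal B$, every free node $x$ of $B$, and every node $v$ of $G_j$ of the same type, exactly $\lambda^{jz(B)}h(B)$ type-preserving homomorphisms $B\to G_j$ send $x$ to $v$.*

Suppose item (3) fails. By linear algebra over $\mathbb Q$, there is an integer vector $z$ with
$$\langle z,\beta(P,\varphi)\rangle=0\ \text{ for all }P\in\mathcal F,\ \varphi:P\to Q,\qquad\text{and}\qquad\langle z,\beta(Q,\mathrm{id})\rangle\ne0.$$
Apply Lemma B.2 and color each node by its type. This coloring refines the initial coloring, has the same class sizes in all three hypergraphs, and makes the identity assignment admissible.

Let $P\in\mathcal F\cup\{Q\}$, and let $\varphi$ assign types to its free nodes. The set $\mathrm{Hom}_\varphi(P,G_j)$ is empty unless $\varphi$ defines a homomorphism to $Q$. If it does, use (B1). In each component of $P^\varphi$, place any one node and extend the map block by block along the block tree. By Lemma B.2, the number of extensions does not depend on the starting node or its image. The set is therefore balanced, and
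$$|\mathrm{Hom}_\varphi(P,G_j)|=c_{P,\varphi}\,\lambda^{j\langle z,\beta(P,\varphi)\rangle},\qquad c_{P,\varphi}=N^{\kappa}\prod_{B\text{ block of }P^\varphi}h(B)>0,$$
where $\kappa$ is the number of components of $P^\varphi$.

For $P\in\mathcal F$ the exponent is zero. Proposition 4.1 gives $G_{-1}\equiv_{\mathcal F}G_0\equiv_{\mathcal F}G_1$.

For $Q$, put $e_\varphi=\langle z,\beta(Q,\varphi)\rangle$. Then
$$\hom(Q,G_1)+\hom(Q,G_{-1})-2\hom(Q,G_0)=\sum_{\varphi:Q\to Q}c_{Q,\varphi}\,(\lambda^{e_\varphi}+\lambda^{-e_\varphi}-2).$$
Every term is nonnegative, and the term for the identity is positive. The three counts are not all equal, so item (2) fails.

Finally, if $Q$ is a graph, then each $G_j$ is loop-free because it maps to $Q$. The counterexamples are then graphs. $\square$

## C Proof of Lemma B.2

We assume $\mathcal B\ne\emptyset$, since otherwise we can take $G_j=Q$. In this appendix all homomorphisms preserve types, and $\mathrm{inj}$ counts the injective ones. Let $\mathcal P\supseteq\mathcal B$ be the finite set of isomorphism classes of connected $Q$-typed hypergraphs with between $2$ and $s$ free nodes. A *partition* of $P$ means a partition $\pi$ of its free nodes in which each class has a single type. We write $P/\pi$ for the quotient.

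**Step 1: Linear independence.** For $P\in\mathcal P$ and any $Q$-typed $H$,
$$\hom(P,H)=\sum_\pi\mathrm{inj}(P/\pi,H).$$
A quotient containing a small fact contributes zero, and every other quotient belongs to $\mathcal P$. This integer system is unitriangular when ordered by the number of nodes. Inverting it gives integers $c_{P,P'}$, independent of $H$, such that
$$\mathrm{inj}(P,H)=\hom(P,H)+\sum_{P'\in\mathcal P,\ |P'|<|P|}c_{P,P'}\hom(P',H). \tag{C1}$$

The matrix $(\mathrm{inj}(P,H))_{P,H\in\mathcal P}$ is triangular with positive diagonal when ordered by the number of nodes plus facts. Consequently the vectors
$$\mathbf v_H=(\hom(P,H))_{P\in\mathcal P},\qquad H\in\mathcal P,$$
form a basis of $\mathbb Q^{\mathcal P}$.

**Step 2: Gluing blow-ups.** The blow-up $H[m]$ replaces each free node $y$ of $H$ by a *part* of $m$ nodes of the same type. Its facts are all tuples that project to facts of $H$. All these facts are large, and $\hom(P,H[m])=m^{|P|}\hom(P,H)$.

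A *recipe* is a finite list of pairs $(H,m)$ with $H\in\mathcal P$ and $m\ge1$. Its *profile* is
$$a(P)=\sum_{(H,m)}m^{|P|-1}\hom(P,H)\qquad(P\in\mathcal P).$$
From a recipe we build a hypergraph $G$ as a union of copies of the blow-ups, all sharing the anchors. It will have equally many nodes of each free type and satisfy:

- **(i)** For every entry $(H,m)$ and free node $y$ of $H$, each node of the type of $y$ lies in part $y$ of exactly one copy belonging to that entry.
- **(ii)** Two copies share at most one free node, and every Gaifman cycle of length at most $s$ lies in one copy.

Let $N_0$ be a common multiple of the numbers $m$. Form a bipartite incidence multigraph with $N_0$ nodes of each free type on one side, and $N_0/m$ formal copies for each entry $(H,m)$ on the other. For each entry and each $y$, there are $N_0$ slots in the parts $y$ of its copies. Match these slots bijectively to the nodes of the type of $y$, adding one edge per slot.

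Now pass to a finite cover of this multigraph with girth greater than $2s$. To obtain one, label the edges by distinct generators of a free group. By residual finiteness, this group has a finite quotient in which no nontrivial reduced word of length at most $2s$ is the identity. The associated cover has the required girth, and all its fibers have equal size.

In the cover, the slots of a copy lead to distinct nodes, and we place the facts of $H[m]$ on them. Property (i) is inherited from the base. Two copies share at most one free node because the girth exceeds $4$. If a Gaifman cycle of length at most $s$ used several copies, cutting it into maximal paths within copies would give a closed non-backtracking walk of length at most $2s$ in the cover. This is impossible, so (ii) holds.

Finally, give each free node the small facts of its type in $Q$, and add the facts of $Q$ without free nodes. The resulting $G$ satisfies item (1) of the lemma for some $N$.

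**Step 3: Counting blocks.** Fix a free node $x$ of $B\in\mathcal B$ and a node $v$ of $G$ of the same type. An injective homomorphism sends large facts to large facts. Any two edges of a 2-connected graph lie on a common cycle. By (ii), every injective homomorphism $B\to G$ therefore sends all facts into one copy, and this copy is unique.

By (i), symmetry within parts, and (C1), the number of these homomorphisms with $x\mapsto v$ is
$$I_B(a)=\sum_{(H,m)}\frac{\mathrm{inj}(B,H[m])}{m}=a(B)+\sum_{|P'|<|B|}c_{B,P'}\,a(P'). \tag{C2}$$

Give the variable $a(P)$ weight $|P|-1$. We claim that, for every $P\in\mathcal P$, the number of injective homomorphisms $P\to G$ with one prescribed image of the right type is an integer polynomial $I_P(a)$ of weighted degree at most $|P|-1$. The polynomial does not depend on the recipe, the chosen node, or its image. For a single free node without facts, put $I=1$.

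Let $P_\pi$ be $P/\pi$ with its small facts deleted. Those facts hold automatically under type-preserving maps to $G$. Moreover, $P_\pi$ is either a single free node or a member of $\mathcal P$.

Count the homomorphisms with the prescribed image that are injective on each block of $P$. Extending along the block tree gives $\prod_B I_B(a)$, while grouping them by kernel gives a sum over partitions. Thus
$$I_P(a)=\prod_{B\text{ block of }P}I_B(a)-\sum_\pi I_{P_\pi}(a),$$
where $\pi$ ranges over the partitions that identify some nodes but no two nodes of the same block. Since $\sum_B(|B|-1)=|P|-1$, the claim follows by induction on $|P|$.

Summing over all partitions of $B$ and using (C2), the number of all homomorphisms $B\to G$ with $x\mapsto v$ is
$$a(B)+E_B(a). \tag{C3}$$
Here $E_B$ is an integer polynomial of weighted degree at most $|B|-2$, independent of the recipe, $x$, and $v$. In particular, it involves only variables $a(P)$ with $|P|<|B|$.

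**Step 4: Realizing a box of profiles.** By Step 1, there is an integer $L\ge1$ such that $L$ times each unit vector is an integer combination of the $\mathbf v_H$. Choose a multiple $A$ of $L$ and put $g=A\sum_H\mathbf v_H$. For $A$ large enough, $g+Ld$ is a nonnegative integer combination of the $\mathbf v_H$ for every $d\in\{0,\dots,2^s\}^{\mathcal P}$.

Let $M=2^T$ with $T\ge1$, and put $b_P=2^{|P|-1}$. For $0\le i<T$, choose digits $0\le d_i(P)<b_P$. Include the entries $(H,2^i)$ with the multiplicities that represent $g+Ld_i$. The profile of this recipe is
$$a(P)=g(P)\sum_{i<T}b_P^i+L\sum_{i<T}d_i(P)\,b_P^i.$$
The last sum takes every integer value in $[0,M^{|P|-1})$, independently for each $P$. Define
$$\mu(P)=g(P)\sum_{i<T}b_P^i+\tfrac12LM^{|P|-1},$$
which is a multiple of $L$. It follows that a vector $a$ is the profile of a recipe whenever
$$a(P)\equiv0\pmod L\quad\text{and}\quad|a(P)-\mu(P)|<\tfrac12M^{|P|-1}\qquad\text{for all }P\in\mathcal P. \tag{C4}$$

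With $C=\max_P(g(P)+L)$, every coordinate satisfying (C4) lies in $[0,CM^{|P|-1}]$. Hence there is a constant $C'$, independent of $M$, such that
$$|E_B(a)|\le C'M^{|B|-2} \tag{C5}$$
whenever the coordinates with $|P|<|B|$ satisfy (C4).

**Step 5: Meeting exact targets.** Assume $M>4C'$. Let $f\in\mathbb Z^{\mathcal B}$ satisfy
$$f(B)\equiv E_B(0)\pmod L\quad\text{and}\quad|f(B)-\mu(B)|\le\tfrac14M^{|B|-1}. \tag{C6}$$
Define $a$ in order of increasing size, by $a(P)=\mu(P)$ for $P\notin\mathcal B$ and
$$a(B)=f(B)-E_B(a)\qquad\text{for }B\in\mathcal B.$$
Inductively, the smaller coordinates are multiples of $L$, so $E_B(a)\equiv E_B(0)\pmod L$ and $a(B)$ is a multiple of $L$. By (C5) and (C6), it also satisfies the inequality in (C4). Thus $a$ is the profile of a recipe. By (C3), the resulting hypergraph has exactly $f(B)$ homomorphisms from each $B$ with one prescribed image.

It remains to choose three suitable targets. Take a positive integer $q\equiv1\pmod L$, and put $p=q+L$ and $\lambda=p/q$. Choose $q$ so large that
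$$|\lambda^{\pm z(B)}-1|\le\frac1{8(C+1)}\qquad\text{for all }B.$$
Then choose $M>4C'$ so large that $L(pq)^{|z(B)|}\le M/8$ for all $B$.

Since $pq$ is coprime to $L$, the Chinese remainder theorem provides integers $h(B)$ with
$$h(B)\equiv E_B(0)\pmod L,\qquad(pq)^{|z(B)|}\text{ divides }h(B),\qquad|h(B)-\mu(B)|\le M/8.$$
They satisfy $0<h(B)\le(C+1)M^{|B|-1}$.

For $j\in\{-1,0,1\}$, the number $f_j(B)=\lambda^{jz(B)}h(B)$ is an integer. It is congruent to $h(B)$ modulo $L$, because $p\equiv q\equiv1\pmod L$. It differs from $h(B)$ by at most $M^{|B|-1}/8$. So each $f_j$ satisfies (C6) and is realized by some $G_j$.

Finally, replace each $G_j$ by a union of copies that share only the anchors, so that all three have the same class size $N$. This does not change the counts in item (2). $\square$

## D Proofs of the corollaries

**Proof of Corollary 5.4.** For biconnected $P$, the vector $\beta(P,\varphi)$ is a unit vector. Item (3) therefore holds exactly when every block of $Q$, typed by its inclusion, is isomorphic to some $(P,\varphi)$. This requires the block to be isomorphic to $P$ as a graph. Conversely, any such graph isomorphism supplies a suitable $\varphi$. $\square$

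**Proof of Corollary 5.5.** We first show that $G\equiv_{\mathcal F}G'$ if and only if $G,G'$ have equal counts from $\langle\mathcal F\rangle$. This is the known correspondence with glued patterns (Butti & Dalmau, 2021; Maehara & NT, 2024), and we include a short proof.

If $Q\in\langle\mathcal F\rangle$, then $\beta(Q,\mathrm{id})$ is the sum of the block vectors of the inclusions of its pieces. Theorem 5.2 gives the forward implication.

For the converse, consider functions on $V(G)\sqcup V(G')$. Let $\mathcal A$ be the linear span of the rooted homomorphism counts of members of $\langle\mathcal F\rangle$, with each node evaluated in its own graph. It contains the constants and is closed under products, by gluing at the root. For $P\in\mathcal F$, $x\in V(P)$ and $f_y\in\mathcal A$, it also contains
$$v\mapsto\sum_{\psi:\ \psi(x)=v}\ \prod_{y\ne x}f_y(\psi(y)),$$
where $\psi$ ranges over homomorphisms from $P$. This follows by gluing at the other nodes of $P$.

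If $\mathcal A$ contains the indicators of the colors of one round, it therefore contains all multiplicities that define the next round. By polynomial interpolation, it contains the indicators of the next round too. Equal counts from $\langle\mathcal F\rangle$ imply that each function in $\mathcal A$ has equal sums over $G$ and $G'$. Hence $G\equiv_{\mathcal F}G'$.

The first statement now follows from items (2) and (3) of Theorem 5.2. The second follows from Corollary 5.4, since a graph with all blocks in $\mathcal F$ belongs to $\langle\mathcal F\rangle$. $\square$

**Proof of Corollary 5.6.** Theorem 5.2 gives graphs $G\equiv_{\mathcal F}G'$ with different counts from $Q$. Both architectures are $\mathcal F$-networks, so they cannot distinguish these graphs. Once $Q$ is added, summing its rooted counts distinguishes them. Under the last hypothesis, some coordinate is nonzero in $\beta(Q,\mathrm{id})$ and zero in every $\beta(P,\varphi)$, so item (3) fails. $\square$

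## E Proof of Theorem 5.7

**Item (1).** The span condition is an integer linear system. It has a column for each pair $(P,\varphi)$, and a row for each block of $Q^{\mathrm{id}}$ or of some $P^\varphi$. Repeated rows are harmless. The system has exponential size, and each entry can be computed in polynomial space by enumerating isomorphisms.

Solvability over $\mathbb Q$ of an integer system of size $n$ is in uniform $\mathsf{NC}^2$, and hence in space $O(\log^2n)$ (Allender et al., 1999). Recomputing entries on demand gives a polynomial-space algorithm.

**Item (2).** For hardness, given a graph $W$, take $Q=K_3$ and $\mathcal F=\{W,\ W\sqcup K_3\}$. If $W$ is 3-colorable, then $\beta(K_3,\mathrm{id})$ is a difference of two block vectors. Otherwise no pattern maps to $Q$, and the span is zero.

For membership, we show that polynomially many homomorphisms suffice. For each $P\in\mathcal F$, $x\in V(P)$ and $t\in V(Q)$, fix a *reference homomorphism* $P\to Q$ with $x\mapsto t$, if one exists. Let $S$ be the set of isomorphism classes of the blocks of these homomorphisms and of $Q^{\mathrm{id}}$. Its size is polynomial.

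Suppose $\varphi:P\to Q$ has at least two blocks outside $S$, counted with multiplicity. Split $P=P_1\cup P_2$ into parts sharing at most one node, with such a block on each side. Choose a reference homomorphism $\varphi'$ that agrees with $\varphi$ on the intersection. Since $k=0$, the underlying blocks of $P$ do not depend on the homomorphism, and
$$\beta(P,\varphi)=\beta(P,\varphi|_{P_1}\cup\varphi'|_{P_2})+\beta(P,\varphi'|_{P_1}\cup\varphi|_{P_2})-\beta(P,\varphi').$$
Each homomorphism on the right has fewer blocks outside $S$. By induction, the span is generated by block vectors with at most one block outside $S$.

Write $\beta(Q,\mathrm{id})\in\mathbb Q^S$ as a combination of these generators. For each class outside $S$, the coefficients of the generators containing it sum to zero. The target is therefore spanned by generators lying in $\mathbb Q^S$ and by differences of two generators with the same outside block. All these vectors lie in $\mathbb Q^S$, so at most $2|S|$ homomorphisms are needed.

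An NP algorithm guesses these homomorphisms, together with type-preserving isomorphisms among their blocks and those of $Q^{\mathrm{id}}$. It identifies coordinates along the guessed isomorphisms and checks the span condition by Gaussian elimination. Omitting an isomorphism cannot cause a false acceptance, because identifying further coordinates is a linear map.

**Item (3).** Take a deterministic polynomial-space machine and an input. Encode configurations by strings in $\{0,1\}^n$. Let $c_0$ be the initial configuration, and assume there is a unique accepting configuration $c_*$, which has no successor. Use two anchors as the bits $0$ and $1$, and leave any others isolated.

The pattern $Q$ has two free nodes $v,w$. Its facts are $\mathsf{bit}(0)$, $\mathsf{bit}(1)$, the truth table of a ternary relation $\mathsf{nand}$ on the bits, and $r_i(v,w,b)$ for all $i\le n$ and $b\in\{0,1\}$. For $c\in\{0,1\}^n$, let $B_c$ have free nodes $v,w$ and the facts $r_i(v,w,c[i])$.

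Build a polynomial-size NAND circuit that maps a configuration $x$ to its successor $y$ and to a flag stating that a successor exists. Define a pattern $T$ with free nodes $v,w,v',w'$ and one node per wire. It has the facts $\mathsf{bit}(x_i)$, one $\mathsf{nand}$ fact per gate, and the facts $r_i(v,w,x_i)$ and $r_i(v',w',y_i)$. Identify the flag wire with the anchor $1$.

Homomorphisms $T\to Q$ send all wires to anchors and correspond exactly to transitions $c\to c'$. Their block vectors are $[B_c]+[B_{c'}]$.

Let $\mathcal F$ consist of $T$, of $B_{c_0}$, and of the union of $B_{c_*}$ and $Q$ sharing only the anchors. The last two patterns each have one homomorphism to $Q$. The available vectors are thus
$$[B_{c_0}],\qquad[B_{c_*}]+\beta(Q,\mathrm{id}),\qquad[B_c]+[B_{c'}]\quad(c\to c').$$
The single block of $Q^{\mathrm{id}}$ has $2n$ facts, so it differs from every $B_c$. Hence $Q$ is redundant exactly when $[B_{c_*}]$ is spanned by $[B_{c_0}]$ and the transition vectors.

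If the machine accepts, an alternating sum along its run gives such a combination. If it does not, define $z(B_c)=(-1)^m$ when $c$ reaches $c_*$ in $m$ steps, and $z(B_c)=0$ when it never does. Then $z$ is orthogonal to $[B_{c_0}]$ and to all transition vectors, but not to $[B_{c_*}]$. So $Q$ is redundant if and only if the machine accepts. $\square$
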